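# A Short Proof of the Renderer-Only Transfer Region for Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative decoder built for lossy compression can be reused for conditional generation by steering its latent input. For finite alphabets, Jeon, Hwang, and Lim determined the compression and common-randomness rates at which this is possible. Their proof relies on the distributed channel-synthesis theorem. We give a short self-contained proof of their region, including its cardinality bound. For achievability, we compare two reweightings of one codebook through their harmonic mean. Both rate constraints then come from the conditional mean of a single sum, with no soft covering, typical sets, or variance estimates. The converse averages $n$ points of a compact convex set. For finite alphabets and matched marginals, we also reprove their recurrent-class characterization of Representation-Induced Transfer and their theorem on Full-Model Transfer of compatible codes with strong perception.

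## I. Introduction

A generative compression system describes part of its source and lets a stochastic decoder supply the rest. Rate–distortion–perception (RDP) theory models this by constraining both the distortion and the distribution of the reconstruction [2]. Jeon, Hwang, and Lim [1] ask whether such a system can later generate samples with a prescribed dependence on a semantic variable $S$. The central object is the last stage of the decoder, a memoryless channel $W_0$ called the *renderer*.

Their first main theorem [1, Thm. 2] gives the exact rate region when only $W_0$ is kept. Their results on controllability, rate penalties, and universal renderers are derived from it. We therefore take it as the main theorem of [1]. We also prove the principal theorems for their other two transfer strategies [1, Thms. 6 and 8].

The achievability proof in [1] invokes Cuff's construction for distributed channel synthesis [3]. That construction applies a soft-covering lemma twice, once to the whole codebook and once to the part selected by the common randomness. The lemma is proved by separating typical from atypical sequences and estimating a variance. The converse in [1] uses a time-sharing variable, two near-independence estimates from [3, Lemma VI.3], and the support lemma. Channel synthesis has also been approached through types [4] and random binning [5]; see [6] for a survey.

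The work closest to our achievability proof is that of Yassaee, Aref, and Gohari [7] and of Yassaee [8]. We take from [7] the idea of conditioning on the selected codeword and averaging the others by Jensen's inequality. Yassaee [8] applies this idea to channel synthesis, using fidelity and the Cauchy–Schwarz inequality. A related total-variation bound for weighted sampling appears in [9, Thm. 7]. Fidelity is a sum of geometric means. We use harmonic means, so that the two normalizing factors in the problem are *added*. What remains is linearity of expectation and the convexity of $1/t$.

**Contributions.** All alphabets are finite.

1. *Renderer-Only Transfer.* We prove a one-shot synthesis bound (Lemma 1) and use it to prove [1, Thm. 2] in full (Theorem 1). The converse keeps the renderer constraint inside one compact convex set, in the geometric style of Witsenhausen and Wyner [11].
2. *Representation-Induced Transfer.* For matched marginals, we prove [1, Thm. 6] from a quadratic identity, without classifying stationary distributions (Theorem 2).
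3. *Full-Model Transfer.* For matched marginals and compatible codes with strong perception, we prove [1, Thm. 8] (Theorem 3). Its converse becomes an application of Theorem 1.

No coding theorem and no lemma of [1] or [3] is assumed. We use basic properties of entropy and total variation, the inequalities of Cauchy–Schwarz, Jensen, and Fano, and the weak law of large numbers. We also use that the convex hull of a compact subset of $\mathbb R^d$ is compact.

*Notation:* Logarithms are base two, rates are nonnegative, and $[1:a]=\{1,\dots,\lfloor a\rfloor\}$. We write $q^n$ for the $n$-fold product of a pmf $q$, and $\|P-Q\|=\frac12\sum|P-Q|$. This distance does not increase under stochastic maps, and it equals the least probability of disagreement over all couplings.

Sections II and III recall the model, and Section IV gives the results. The theorems are proved in the appendices. Lemma 1 and Appendix A together form the complete proof of the main theorem.

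## II. Pretrained System and Transfer Task

The pretrained system is described by a pmf
$$
q_0(x,u,\tilde x)=q_0(x)\,q_0(u|x)\,W_0(\tilde x|u)
$$
under which $X$ and $\tilde X$ have the same distribution and every $u\in\mathcal U$ has positive probability. Its test channel is $T_0(\tilde x|x)=\sum_u q_0(u|x)W_0(\tilde x|u)$. The support $\mathcal X_0$ of $q_0(x)$ splits into recurrent classes of $T_0$, as we verify in Appendix B. Let $c(x)$ be the class of $x$, and put $C=c(X)$.

An RDP code of rates $(R_0,R_{c,0})$ has a source $X^n\sim q_0^n$ and an independent uniform seed $K_0\in[1:2^{nR_{c,0}}]$. A stochastic encoder maps $(X^n,K_0)$ to $M_0\in[1:2^{nR_0}]$. The codeword $U^n=u^n(M_0,K_0)$ passes through the memoryless channel $W_0$ to give $\tilde X^n$.

A sequence of such codes has *strong perception* if $\|p(\tilde x^n)-q_0^n\|\to0$. It is *compatible* if the law of $(X^n,K_0,M_0,U^n,\tilde X^n)$ is at vanishing distance from the following ideal law: $(M_0,K_0)$ is uniform, $U^n=u^n(M_0,K_0)$, and the pairs $(X_i,\tilde X_i)$ are drawn independently from $q_0(x,\tilde x|U_i)$. The distortion and base-rate constraints of [1] will not be needed.

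A transfer task is a pmf $q(s,x)$. It has *matched marginals* if $q(x)=q_0(x)$.

## III. Problem Statement

The following definitions are those of [1].

### A. Renderer-Only Transfer

The source $S^n$ is i.i.d. with law $q(s)$. The seed $K$ is uniform on $[1:2^{nR_c}]$ and independent of $S^n$. A code consists of an encoder $p(m|s^n,k)$, with $m\in[1:2^{nR}]$, and a latent decoder $p(u^n|m,k)$. The output $\hat X^n$ is obtained by passing $U^n$ through the memoryless channel $W_0$.

The pair $(R,R_c)$ is achievable if some sequence of codes satisfies
$$
\epsilon_n:=\|p(s^n,\hat x^n)-q^n\|\to0. \tag{1}
$$
The closure of the set of achievable pairs is denoted by $\mathscr R_{\rm ro}(q|W_0)$.

### B. Representation-Induced Transfer

For a matched-marginal task, the pretrained representation induces the latent law $B_0(u|s)=\sum_xq(x|s)q_0(u|x)$. The transfer is *exact* if $\sum_uB_0(u|s)W_0(x|u)=q(x|s)$ whenever $q(s)>0$.

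### C. Full-Model Transfer

For a matched-marginal task, draw $(S^n,X^n)\sim q^n$ independently of $K_0$ and apply a fixed compatible RDP code to $X^n$. The transfer *succeeds* if $\|p(s^n,\tilde x^n)-q^n\|\to0$.

## IV. Main Results

### A. Renderer-Only Transfer

We start with a single use of the source, $L$ messages, and $N$ seeds.

**Lemma 1 (One-Shot Synthesis).** *Let $(V,S,X)\sim p(v)p(s|v)p(x|v)$ on finite alphabets, with $(S,X)\sim q$. For positive integers $L$ and $N$, put*
$$
Z=\frac{p(S|V)}{L\,q(S)}+\frac{p(S,X|V)}{LN\,q(S,X)}. \tag{2}
$$
*There are codewords $v_{mk}$, for $m\in[1:L]$ and $k\in[1:N]$, and an encoder $e(m|s,k)$ such that*
$$
\Big\|\frac1N\sum_{m,k}q(s)\,e(m|s,k)\,p(x|v_{mk})-q(s,x)\Big\|^2\le \mathsf E\,\frac{Z}{2+Z}. \tag{3}
$$

*Proof.* For any two pmfs $P$ and $Q$, the Cauchy–Schwarz inequality and the identity $(P-Q)^2=(P+Q)^2-4PQ$ give
$$
\|P-Q\|^2\le\frac14\sum(P+Q)\sum\frac{(P-Q)^2}{P+Q}=1-\sum\frac{2PQ}{P+Q}, \tag{4}
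$$
where the sums are over $\{P+Q>0\}$. This is the classical bound by triangular discrimination; see [10].

Fix codewords in the support of $p(v)$, and define three pmfs on $(m,k,s,x)$:
$$
\begin{aligned}
\bar P&=\tfrac1{LN}\,p(s|v_{mk})\,p(x|v_{mk}),\\
P&=\tfrac1N\,q(s)\,\bar P(m|s,k)\,p(x|v_{mk}),\\
Q&=q(s,x)\,\bar P(m,k|s,x).
\end{aligned}
$$
Conditional pmfs given null events are chosen arbitrarily. The law $P$ is that of the code with the likelihood encoder $e=\bar P(m|s,k)$ of [3]. The law $Q$ has $(S,X)$-marginal exactly $q$. Hence the left side of (3) is at most $\|P-Q\|^2$.

On the support of $\bar P$ we have $P=\bar P/F$ and $Q=\bar P/G$, where
$$
F=\frac{\bar P(s|k)}{q(s)}=\frac1L\sum_{m'}\frac{p(s|v_{m'k})}{q(s)},\qquad
G=\frac{\bar P(s,x)}{q(s,x)}=\frac1{LN}\sum_{m',k'}\frac{p(s,x|v_{m'k'})}{q(s,x)}. \tag{5}
$$
Restricting the last sum in (4) to this support gives
$$
\|P-Q\|^2\le1-\mathsf E_{\bar P}\,\frac2{F+G}. \tag{6}
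$$

Now draw the codewords $V_{mk}$ independently from $p(v)$. Then draw $(M,K,S,X)$ from $\bar P$, and set $V=V_{MK}$. The triple $(V,S,X)$ has law $p$. Given $(M,K,V,S,X)$, every other codeword still has law $p(v)$, so each likelihood ratio that it contributes to (5) has conditional mean one. The selected codeword contributes $Z$ to $F+G$. Therefore
$$
\mathsf E[F+G\mid M,K,V,S,X]\le2+Z. \tag{7}
$$
Average (6) over the codebook and apply Jensen's inequality conditionally:
$$
\mathsf E\,\|P-Q\|^2\le1-\mathsf E\,\frac2{2+Z}=\mathsf E\,\frac Z{2+Z}.
$$
Some codebook does at least as well as this average. ∎

Call a pmf of the form $p(v)p(s|v)p(u|v)W_0(x|u)$ a *chain*. Let $\mathscr P_{W_0}(q)$ be the set of chains with $p(s,x)=q(s,x)$.

**Theorem 1 (Renderer-Only Transfer Region [1, Thm. 2]).** *For every pmf $q(s,x)$ and every channel $W_0$ on finite alphabets,*
$$
\mathscr R_{\rm ro}(q|W_0)=\bigcup_{p\in\mathscr P_{W_0}(q)}\big\{(R,R_c):\ R\ge I(S;V),\ \ R+R_c\ge I(S,X;V)\big\}. \tag{8}
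$$
*The union is unchanged by the restriction $|\mathcal V|\le|\mathcal S||\mathcal X|+1$.*

Appendix A contains the proof. The two constraints in (8) correspond to the two terms in (2). When $W_0$ is the identity channel, the decoder is unrestricted, so the channel-synthesis region of [3], [4] follows as a special case.

### B. Representation-Induced Transfer

**Theorem 2 (Recurrent-Class Characterization [1, Thm. 6]).** *For a matched-marginal task on finite alphabets, the following are equivalent:*

- *(i) Representation-Induced Transfer is exact;*
- *(ii) $q(\cdot|s)$ is stationary for $T_0$ whenever $q(s)>0$;*
- *(iii) $X-C-S$ is a Markov chain.*

*In particular, $C$ is exactly transferable, and every exactly transferable variable is a stochastic degradation of $C$.*

The proof, in Appendix B, shows that stationarity forces the posterior $q(s|x)$ to be unchanged by every transition of $T_0$ on $\mathcal X_0$.

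### C. Full-Model Transfer

Let $q^+$ be the task obtained from $q$ by replacing $S$ with $S^+=(S,C)$. We apply $c$ to sequences coordinatewise.

**Theorem 3 (Full-Model Transfer [1, Thm. 8]).** *On finite alphabets, fix a compatible RDP code sequence with strong perception and a matched-marginal task $q$.*

- *(i) The probability $\eta_n:=\mathsf P[c(X^n)\ne c(\tilde X^n)]$ tends to zero.*
- *(ii) If $X-C-S$, then Full-Model Transfer succeeds.*
- *(iii) If Full-Model Transfer succeeds, then $(R_0,R_{c,0})\in\mathscr R_{\rm ro}(q^+|W_0)$, and hence $R_0\ge H(C)+I(S;X|C)$.*

*Thus, when $R_0=H(C)$, the transfer succeeds if and only if $X-C-S$.*

Appendix C contains the proof. Part (iii) of [1, Thm. 8] states the bound on $R_0$. Membership in $\mathscr R_{\rm ro}(q^+|W_0)$ also records the constraints imposed by the renderer and by the inherited common randomness.

## V. Concluding Remarks

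A synthesis code must accept the true source law and produce the target joint law. The factors $F$ and $G$ measure how far a codebook is from meeting these two requirements. Soft covering shows separately that each factor concentrates near one. By (6), it is enough to bound the conditional mean of their sum from above.

The main saving is relative to the proof in [1] and the results of [3] on which it rests. Relative to the fidelity method [8], which also avoids concentration estimates, the saving in achievability is smaller: we use Jensen's inequality in one variable and bound total variation directly. The code itself is Cuff's. The entropy bounds in the converse are standard, and the simplification there comes from tracking conditional entropies in a fixed convex set. We have not treated the Gaussian results of [1], for which this compactness argument is unavailable.

## Appendix A. Proof of Theorem 1

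### A. Achievability

Fix $p\in\mathscr P_{W_0}(q)$ and rates with $R>I(S;V)$ and $R+R_c>I(S,X;V)$. Apply Lemma 1 to $n$ independent copies of $(V,S,X)$, with $L=\lfloor2^{nR}\rfloor$ and $N=\lfloor2^{nR_c}\rfloor$.

By the weak law of large numbers, the logarithms of the two terms in (2), divided by $n$, converge in probability to
$$
I(S;V)-R<0\qquad\text{and}\qquad I(S,X;V)-R-R_c<0.
$$
Thus $Z\to0$ in probability. Since $Z/(2+Z)$ is bounded, the right side of (3) tends to zero.

Given the codeword $v^n$, let the latent decoder draw $U_i\sim p(u|v_i)$ independently. After $W_0$, the output has law $\prod_ip(x_i|v_i)$, as (3) requires. Hence (1) holds. Taking the closure gives the whole right side of (8).

### B. Converse

Define the *profile* of a chain to be
$$
\big(p(s,x),\ H(S|V),\ H(S,X|V)\big)\in\mathbb R^{|\mathcal S||\mathcal X|+2}.
$$
The profiles of chains with constant $V$ form a compact set, since they are a continuous image of the pairs of pmfs $(p(s),p(u))$. A general profile is the $p(v)$-average of such profiles, and every finite average occurs. The set $\mathcal K$ of all profiles is therefore convex and compact.

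The right side of (8) consists of the rate pairs for which some $(q,h_1,h_2)\in\mathcal K$ satisfies
$$
h_1\ge H_q(S)-R,\qquad h_2\ge H_q(S,X)-R-R_c. \tag{9}
$$
This set is closed because $\mathcal K$ is compact. It thus suffices to show that it contains every achievable pair.

Take codes satisfying (1), and put $J=(M,K)$. For each $i$, the variables $(S_i,J,U_i,\hat X_i)$ form a chain with $V=J$. Let $(q_n,h_{1,n},h_{2,n})\in\mathcal K$ be the average of these $n$ profiles. Marginalizing (1) gives $\|q_n-q\|\le\epsilon_n$. Subadditivity of entropy and the independence of $S^n$ and $K$ give
$$
\begin{aligned}
nh_{1,n}&\ge H(S^n|M,K)\ge H(S^n|K)-H(M)\ge nH_q(S)-nR,\\
nh_{2,n}&\ge H(S^n,\hat X^n|J)\ge H(S^n,\hat X^n)-n(R+R_c).
\end{aligned}
$$
Couple $(S^n,\hat X^n)$ with a sample from $q^n$ so that they differ with probability $\epsilon_n$. Fano's inequality yields
$$
nH_q(S,X)\le H(S^n,\hat X^n)+1+n\epsilon_n\log(|\mathcal S||\mathcal X|).
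$$
Any limit point of $(q_n,h_{1,n},h_{2,n})$ in the compact set $\mathcal K$ therefore has first component $q$ and satisfies (9).

### C. Cardinality

Suppose that a chain has more than $|\mathcal S||\mathcal X|+1$ values $v$ of positive probability. The corresponding vectors
$$
\big(p(\cdot,\cdot|v),\ H(S|V=v)\big)\in\mathbb R^{|\mathcal S||\mathcal X|+1}
$$
satisfy a nontrivial linear relation with coefficients $t_v$. Summing over $(s,x)$ gives $\sum_vt_v=0$, so the coefficients take both signs. Negating them if necessary, assume that $\sum_vt_vH(S,X|V=v)\ge0$.

Keep the kernels fixed and replace $p(v)$ by $p(v)+\lambda t_v$, increasing $\lambda$ from zero until some weight vanishes. This preserves $p(s,x)$ and $I(S;V)$ and does not increase $I(S,X;V)$. Repeating this step, which is Carathéodory's elimination argument, gives the bound. ∎

## Appendix B. Proof of Theorem 2

Let $(X,\tilde X)\sim q_0$. Since both variables have the same law, no transition of $T_0$ leaves $\mathcal X_0$. For $y\in\mathcal X_0$, let $A$ be the set of states reachable from $y$ in zero or more steps. Then $\mathbf 1_A(X)\le\mathbf 1_A(\tilde X)$ almost surely. The two sides have equal means, so they are equal almost surely. Thus every $x\in\mathcal X_0$ with $T_0(y|x)>0$ is reachable from $y$.

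Reachability is therefore symmetric, and it partitions $\mathcal X_0$ into closed communicating classes. These are the recurrent classes. In particular, for a function $h$ on $\mathcal X_0$,
$$
h(X)=h(\tilde X)\ \text{a.s.}\iff h\text{ is constant on each class}. \tag{10}
$$

Conditions (i) and (ii) are the same equation, because $\sum_uB_0(u|s)W_0(y|u)=\sum_xq(x|s)T_0(y|x)$.

Fix $s$ with $q(s)>0$, and put $h(x)=q(s|x)$. Since $q(x|s)=q_0(x)h(x)/q(s)$, stationarity of $q(\cdot|s)$ is equivalent to
$$
\mathsf E[h(X)\mid\tilde X]=h(\tilde X). \tag{11}
$$
If (11) holds, the usual Dirichlet-form computation (see, e.g., [12]) gives
$$
\mathsf E\big[(h(X)-h(\tilde X))^2\big]=\mathsf E[h(X)^2]-\mathsf E[h(\tilde X)^2]=0.
$$
Conversely, $h(X)=h(\tilde X)$ almost surely implies (11). By (10), condition (ii) holds exactly when every $q(s|x)$ depends on $x$ only through $c(x)$. This is (iii).

Finally, $S=C$ satisfies (iii), and (iii) says that $S$ is a stochastic degradation of $C$. ∎

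## Appendix C. Proof of Theorem 3

Parts (i) and (ii) follow the coupling argument of [1], with (10) in place of its class-consistency lemma. Every row of $W_0$ is supported on $\mathcal X_0$, because $q_0(u)>0$ and $\tilde X$ has the law of $X$. Hence $c(\tilde X^n)$ is well defined.

For (i), under the ideal law each triple $(X_i,U_i,\tilde X_i)$ lies in the support of $q_0(x,u,\tilde x)$. By (10), $c(X^n)=c(\tilde X^n)$ almost surely under that law. Compatibility gives $\eta_n\to0$.

For (ii), the conditional law of $S^n$ given $(X^n,\tilde X^n)$ is $\prod_iq(s_i|c(X_i))$. Replacing $c(X_i)$ by $c(\tilde X_i)$ in this kernel moves the joint law by at most $\eta_n$. The law of $(S^n,\tilde X^n)$ then becomes $p(\tilde x^n)\prod_iq(s_i|\tilde x_i)$. Its distance from $q^n$ is $\|p(\tilde x^n)-q_0^n\|$, which tends to zero.

For (iii), the variables $S_i^+=(S_i,c(X_i))$ are i.i.d. and independent of $K_0$. With the conditional law of $M_0$ given $((S^+)^n,K_0)$ as encoder, the inherited system is a Renderer-Only Transfer code for this source.

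If the transfer succeeds, the law of $(S^n,c(\tilde X^n),\tilde X^n)$ is at vanishing distance from $(q^+)^n$. By (i), so is the law of $(S^n,c(X^n),\tilde X^n)$. Thus $(R_0,R_{c,0})\in\mathscr R_{\rm ro}(q^+|W_0)$. Theorem 1 and data processing give, for some chain in $\mathscr P_{W_0}(q^+)$,
$$
R_0\ge I(S,C;V)\ge I(S,C;X)=H(C)+I(S;X|C).
$$
When $R_0=H(C)$, this forces $X-C-S$, and (ii) gives the reverse implication. ∎
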